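\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\En}{\mathbb E_n}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cI}{\mathcal I}
\newcommand{\cK}{\mathcal K}
\newcommand{\cM}{\mathcal M}

\title{A short proof of the oracle property in high-dimensional\\
varying index coefficient quantile regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Varying index coefficient models describe nonlinear interactions through unknown
functions of several linear indices. Li and Lv proposed a SCAD-penalized spline
estimator for the quantile version of the model. Their main result is its
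convergence rate and oracle property when the number of loadings diverges. We
derive these properties from a single linear expansion of the joint score of the
loadings and the spline coefficients, with no separate theory for the profiled
spline. The ranges of the dimension, number of knots, bandwidth and penalty are
the original ones, without logarithmic loss. The statement needs some repair. We
correct the limiting covariance, make tacit regularity conditions explicit, and
replace a possibly undefined derivative in the estimating equation by a bounded
matrix whose choice does not affect the limit. An example shows that the
correction of the covariance is necessary.
\end{abstract}

\section{Introduction}

Index models let many covariates act nonlinearly on a response while requiring
only functions of one variable to be estimated. The varying index coefficient
model (VICM) of \cite{MS} gives each regressor its own index. Its version for a
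quantile level $\tau\in(0,1)$, studied by Li and Lv \cite{LL}, is
\begin{equation}\label{model}
Y=\sum_{l=1}^d m_l(Z^T\beta_l^0)X_l+\varepsilon,\qquad
P(\varepsilon\le0\mid X,Z)=\tau .
\end{equation}
Here $d$ is fixed, $X_1\equiv1$, the functions $m_l$ are unknown, and each loading
vector $\beta_l^0\in\mathbb R^p$ has unit length and a positive first entry. The
dimension $p=p_n$ may diverge, while the number of nonzero loadings is fixed. The
main results of \cite{LL}, Theorems 3.1 and 3.2, state that a SCAD-penalized
estimator converges at the rate $\sqrt{p/n}$, finds the zero loadings, and is
asymptotically normal on the others.

Several related models have been treated with splines. For single-index quantile
regression, \cite{MH} used a pseudo-profile likelihood and \cite{ZLY} allowed
ultra-high dimension. For the single-index coefficient model, \cite{ZLL} used
projection and orthogonalization. In these models there is one index. The only
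proof we know for \eqref{model} is that of \cite{LL}. It establishes uniform
rates for the profiled spline and its derivative, differentiates the profile in
the loadings, expands the profiled score, analyzes the unpenalized estimator, and
then adds the penalty.

We instead regard the loadings and spline coefficients as one vector and
linearize its score in Euclidean norm. This takes one application of a standard
maximal inequality. Existence, rate, sparsity and normality are then read off a
linear system. The idea of linearizing the full gradient and projecting
afterwards is taken from Andresen and Spokoiny \cite{AS}; see \cite{HS} for
nonsmooth scores of growing dimension. The covering of spline balls that avoids a
logarithm comes from \cite{SW}. Bounding the bias by a product of two
approximation errors is familiar from \cite{DN}, and the sparsity argument is
that of \cite{FL,FP}. Our contribution is to show that one such expansion covers
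the whole range of parameters in \cite{LL}.

Our theorems keep all the growth conditions of \cite{LL}, but differ from the
printed statements in three respects. (We compare throughout with the 2018
preprint. We have not examined the proofs in the journal version.)
\begin{enumerate}
\item The printed covariance is incorrect in general when $d\ge2$. We prove the
corrected formula, and Sect.~\ref{s4} gives a case where the two differ by a
factor of four.
\item The printed equation contains the derivative of the solution of a linear
program, which need not exist. We allow any matrix satisfying \eqref{adm} in its
place, including zero. We do not prove that the pathwise derivative, where it
exists, satisfies \eqref{adm}.
\item We state regularity conditions that \cite{LL} leaves tacit. In particular,
we take $X$ bounded, and for kernels of order above two we take the error density
correspondingly smooth.
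\end{enumerate}

Sect.~\ref{s2} describes the estimator and states the expansion. Sect.~\ref{s3}
states the main theorems, Sect.~\ref{s4} gives the example, and Sect.~\ref{s5}
concludes. Conditions and proofs are in the Appendix.

\section{Joint Quantile Estimation of Functions and Loadings}\label{s2}

\subsection{Estimating equations}

Let $\En$ be the average over $n$ independent copies of $(X,Z,Y)$, and let
$|\cdot|$ be the Euclidean or operator norm. Write
$\beta_l(\theta)=(\sqrt{1-|\theta_l|^2},\theta_l^T)^T$, where
$\theta=(\theta_l)_{l\le d}\in\mathbb R^{d(p-1)}$ is the vector called
$\beta_{-1}$ in \cite{LL}. Put $\Gamma_l(\theta)=\partial\beta_l/\partial\theta_l^T$
and $U_l(\theta)=Z^T\beta_l(\theta)$. Let $B(u)$ be $\sqrt J$ times the vector of
the $J=J_n$ B-splines of order $q\ge2$ with quasi-uniform knots on $[0,1]$. For
$\eta=(\theta,\lambda)$ and $g_l=B^T\lambda_l$, the fitted quantile and its
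gradient are
\[
\mu_\eta=\sum_{l=1}^d g_l(U_l(\theta))X_l,\qquad
\xi_\eta=\begin{pmatrix}
\bigl(\dot g_l(U_l(\theta))X_l\,\Gamma_l(\theta)^TZ\bigr)_{l\le d}\\[2pt]
\bigl(B(U_l(\theta))X_l\bigr)_{l\le d}\end{pmatrix}.
\]
Let $\psi_0(x)=\tau-I(x\le0)$, and let $\psi_h(x)=\int\psi_0(x-hu)K(u)\,du$ be its
smoothing with kernel $K$ and bandwidth $h>0$. The joint score is
\[
S^h(\eta)=(S^h_\theta,S^h_\lambda)=\En\,\psi_h(Y-\mu_\eta)\,\xi_\eta .
\]
At a jump of $\psi_0$, or of $\dot g_l$ when $q=2$, each observation may use any
value between the one-sided limits. Our bounds hold for all such choices, and an
equation is solved if it holds for some choice.

The procedure of \cite{LL} has two steps. The first minimizes the convex check
loss over $\lambda$, that is, it finds a solution $\hat\lambda(\theta)$ of
$S^0_\lambda=0$. The second uses $S^h_\theta+\hat A^TS^h_\lambda$ as estimating
function for $\theta$, with $\hat A=\partial\hat\lambda/\partial\theta^T$. Both
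steps are therefore described by
\[
\Phi(\eta)=\begin{pmatrix}S^h_\theta+\hat A^T(S^h_\lambda-S^0_\lambda)\\
S^0_\lambda\end{pmatrix}.
\]
Since $\hat\lambda(\theta)$ need be neither unique nor continuous, we let
$\hat A=\hat A(\eta)$ be any data-dependent matrix, continuous in $\eta$, such
that for some nonrandom $A$ of bounded norm
\begin{equation}\label{adm}
\sup_\eta|\hat A-A|=O_p(1),\qquad \sqrt{Jh}\,\sup_\eta|\hat A-A|=o_p(1).
\end{equation}

\begin{remark}
For a second-order kernel our conditions give $Jh\to0$, so \eqref{adm} only asks
that $\hat A$ be bounded in probability. Every bounded nonrandom matrix is
allowed for any kernel. This includes $\hat A=0$ and the population version of
the matrix that \cite[(A.17)]{LL} substitutes for the derivative.
\end{remark}

\subsection{A linear expansion}

Let $\theta^0$ be the true value, $U_l=U_l(\theta^0)$, and $f$ the conditional
density of $\varepsilon$ at zero given $(X,Z)$. Define
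\[
W=\bigl(\dot m_l(U_l)X_l\,\Gamma_l(\theta^0)^TZ\bigr)_{l\le d},\quad
D=\bigl(B(U_l)X_l\bigr)_{l\le d},\quad \xi=(W,D),
\]
and $\Sigma=Ef\xi\xi^T$, $\Omega=EfDD^T$. Let $\Pi$ be the projection, for the
inner product $E(fv_1v_2)$, onto the closed span $\cM$ of the square integrable
variables $\varphi(U_l)X_l$, $l\le d$. Put
\begin{equation}\label{HM}
\widetilde W=W-\Pi W,\qquad H=Ef\widetilde W\widetilde W^T,\qquad
M=E\widetilde W\widetilde W^T .
\end{equation}
With $r\ge2$ the smoothness of the $m_l$, we assume as in \cite{LL} that
\begin{equation}\label{rates}
n^{1/(2r+2)}\ll J\ll n^{1/4},\qquad p^3\ll n,
\end{equation}
where $a_n\ll b_n$ means $a_n/b_n\to0$. Let $\eta^0=(\theta^0,\lambda^0)$, where
$B^T\lambda_l^0$ is the spline approximation \eqref{approx} to $m_l$.

Let $\cA=\{j:\theta_j^0\ne0\}$, a set of fixed size. We need the expansion both
in the full model and in the true submodel. So let $\cK$ be either the set of all
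coordinates of $\theta$ or the set $\cA$ (if nonempty), let $k$ be its size, and
restrict the $\theta$-blocks of all vectors and matrices to $\cK$. Define
\[
\cB(t)=\{\eta:|\eta-\eta^0|\le t,\ \theta_j=0\text{ for }j\notin\cK\},\qquad
\delta_k=\sqrt{(J+k)/n}+J^{-r}.
\]
By \eqref{rates}, $\delta_k=o(n^{-1/3})$.

\begin{proposition}\label{prop}
Assume \eqref{adm}, \eqref{rates} and conditions (R1)--(R5) of the Appendix. The
eigenvalues of $\Sigma$ are bounded away from $0$ and $\infty$. There is a random
point $\eta^*=(\theta^0,\lambda^*)$, the same for both $\cK$, with
$|\eta^*-\eta^0|=O_p(\delta_0)$ and
\begin{equation}\label{exp}
\Phi(\eta)=\begin{pmatrix}N\\0\end{pmatrix}-\Sigma(\eta-\eta^*)+R(\eta),\qquad
N=\En\psi_0(\varepsilon)\widetilde W=O_p(\sqrt{k/n}),
\end{equation}
where

(i) $\sup_{\cB(n^{-1/3})}|R|=o_p(\delta_k)$;

(ii) $\sup_{\cB(L\delta_k)}|R|=o_p(\sqrt{k/n})$ for every fixed $L\ge1$.
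\end{proposition}

\section{Penalized Estimation and the Oracle Property}\label{s3}

The SCAD penalty \cite{FL} with parameters $\alpha\ge0$ and $a>2$ has derivative
$\dot p_\alpha(x)=\min\{\alpha,(a\alpha-x)_+/(a-1)\}$ for $x>0$. The penalized
estimator $\bar\eta=(\bar\theta,\bar\lambda)$ solves
\begin{equation}\label{pen}
\Phi(\eta)=\begin{pmatrix}b\\0\end{pmatrix},\qquad
b_j=\dot p_\alpha(|\theta_j|)\operatorname{sgn}(\theta_j),
\end{equation}
in the full model. As at the other jumps, $b_j$ may take any value in
$[-\alpha,\alpha]$ when $\theta_j=0$. The next two theorems are numbered as in
\cite{LL}.

\begin{theorem}\label{t1}
Assume \eqref{adm}, \eqref{rates}, (R1)--(R5) and
$\alpha\ll\min_{j\in\cA}|\theta_j^0|$. With probability tending to one,
\eqref{pen} has a solution, and it can be chosen so that
$|\bar\theta-\theta^0|=O_p(\sqrt{p/n})$.
\end{theorem}

Let $\mathbb H^{(1)}$ and $\mathbb M^{(1)}$ be the limits of the $\cA\times\cA$
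blocks of $H$ and $M$.

\begin{theorem}\label{t2}
Assume in addition that $\alpha\sqrt{n/p}\to\infty$. Every sequence of solutions
with $|\bar\theta-\theta^0|=o_p(n^{-1/3})$, in particular that of
Theorem~\ref{t1}, satisfies

(i) $P(\bar\theta_j=0\text{ for all }j\notin\cA)\to1$;

(ii) $\sqrt n(\bar\theta_\cA-\theta^0_\cA)\xrightarrow{d}
\mathcal N\bigl(0,\ \tau(1-\tau)(\mathbb H^{(1)})^{-1}\mathbb M^{(1)}
(\mathbb H^{(1)})^{-1}\bigr)$.
\end{theorem}

\begin{remark}
The condition on $\alpha$ in Theorem~\ref{t1} is (C12) of \cite{LL}. The rate
stated there has a further term $\sqrt p\max_{j\in\cA}\dot p_\alpha(|\theta_j^0|)$,
which this condition makes zero for large $n$. The choice $\alpha=0$ gives the
rate of the unpenalized estimator.
\end{remark}

\section{An illustration}\label{s4}

In \cite{LL} the $l$th block of $\widetilde W$ is replaced by
$\dot m_l(U_l)X_l\Gamma_l(\theta^0)^T(Z-\Pi Z)$. This comes from taking the
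factor $\dot m_l(U_l)X_l$ outside the projection in (A.18) of that paper. The
step is valid for $d=1$, but in general $\cM$ is not closed under multiplication
by this factor.

\medskip\noindent\textsc{Example.}
Let $d=p=2$, $m_1(u)=m_2(u)=u$, $\beta_1^0=(\sqrt3/2,1/2)^T$ and
$\beta_2^0=(\sqrt3/2,-1/2)^T$. Let $Z=\rho(\cos\phi,\sin\phi)^T$, and take
$\rho,\phi,X_2,\varepsilon$ independent. Here $X_2$ is a symmetric sign,
$\varepsilon$ is uniform on $[-\tau,1-\tau]$ so that $f=1$, $\rho$ has density
$(2/\pi)(1-\rho^2)^{-1/2}$ on $(0,1)$, and $\phi$ has a smooth even density that
is positive exactly on $(-\pi/4,\pi/4)$.

For $\theta$ near $\theta^0$, the index $U_l(\theta)$ has a smooth positive
density on $[0,1]$, and $E(Z\mid U_l=u)$ is smooth. For small $u$ this follows by
conditioning on $\phi$. For $u>0$ it follows by writing the coordinate orthogonal
to the index as $\sqrt{1-u^2}\sin x$ and integrating over $|x|\le\pi/2$.

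Put $V_l=\Gamma_l(\theta^0)^TZ$ and $v=E\operatorname{Var}(V_1\mid U_1)>0$. The two
summands of $\cM$ are orthogonal, so
\[
\widetilde W=\bigl(V_1-E(V_1\mid U_1),\ X_2\{V_2-E(V_2\mid U_2)\}\bigr),
\]
and reflection symmetry gives $H=M=\operatorname{diag}(v,v)$. Conditions
(R1)--(R5) hold, as do those of \cite{LL}. By Theorem~\ref{t2}, $\bar\theta_2$
has asymptotic variance $\tau(1-\tau)/v$. On the other hand,
$\Pi Z=E(Z\mid U_1)$ and $V_2=U_1+V_1/2$. Both matrices of \cite{LL} thus equal
$\operatorname{diag}(v,v/4)$, which gives four times this variance.

The example also shows that (R1)--(R5) allow $p\to\infty$. Append coordinates
$Z_j=s_jI(1/3\le\rho\le2/3)$, $3\le j\le p$, with independent symmetric signs
$s_j$ and zero loadings. Conditioning on the signs verifies (R2), the new entries
of $W$ have projection zero, and $H$ stays diagonal.

\section{Concluding remarks}\label{s5}

Once the joint score is linearized, the spline coefficients enter the oracle
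property only through a Schur complement. The correct projection appears
automatically, and no lower bound on the bandwidth is needed. We have not treated
the other results of \cite{LL}, which concern normality of the unpenalized
estimator, pointwise inference for the $m_l$, and detection of linear components.

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\section*{Appendix: Regularity conditions and proofs}

The positive constants $c,C$ do not depend on $n$ or on any coordinate index. We
write $\|\cdot\|_2$ for the $L_2(P)$ norm of a random variable and for the
$L_2[0,1]$ norm of a function. Probabilities are outer probabilities where
necessary.

\begin{itemize}
\item[(R1)] $|Z|\le C\sqrt p$ and $\beta^0_{l1}\ge c$. The vector $X$ and the
finitely many $Z_j$ with a nonzero true loading are bounded by $C$.
\item[(R2)] If $|\theta-\theta^0|\le n^{-1/3}$, then $U_l(\theta)\in[0,1]$, and
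$E[\varphi^2(U_l(\theta))\{1+(v^TZ)^2\}]\le C\|\varphi\|_2^2$ for all functions
$\varphi$ and unit vectors $v$.
\item[(R3)] $m_l\in C^r[0,1]$ with $2\le r\le q$, and
$\Pi W_j=\sum_l\varphi_{lj}(U_l)X_l$ with $\|\varphi_{lj}\|_{C^1}\le C$.
\item[(R4)] The eigenvalues of $H$ and $\Omega$ are at least $c$, and the limits
$\mathbb H^{(1)},\mathbb M^{(1)}$ exist.
\item[(R5)] $K$ is a bounded kernel of order $\nu\ge2$ supported on $[-1,1]$, and
$nh^{2\nu}\to0$. On a fixed neighborhood of zero, the conditional density of
$\varepsilon$ and its first $\nu-1$ derivatives are bounded by $C$. Also $f\ge c$.
\end{itemize}

These conditions compare with those of \cite{LL} as follows. There, (C1) and the
convention that the indices lie in $[0,1]$ are imposed on a neighborhood of
$\theta^0$. If its radius is fixed, they force $|Z|\le C$. This implies (R2) and
our bounds on $Z$, but it bounds the trace of $H$ and so excludes $p\to\infty$
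under (R4). We therefore let the neighborhood shrink and keep only these
consequences, together with (C4). Condition (R3) is (C2) for the corrected
projection, and (R4) is the positive definiteness assumed in Sect.~2.2 of
\cite{LL}, with uniform constants. For $\nu=2$, (R5) follows from (C5)--(C7). For
$\nu>2$ it adds smoothness of the kind assumed in \cite{Ho}, whose smoothing
lemma is invoked in \cite{LL}. Finally, \cite{LL} applies Bernstein's inequality
to sums involving $X$ without stating a tail condition, and we supply
boundedness.

We use two standard facts, besides Kakutani's fixed point theorem.

\emph{Splines} \cite[Chapters 4 and 6]{Sc}. A spline $v=B^Tz$ satisfies
$\|v\|_2\le C|z|$ and $\|v\|_\infty\le\sqrt J\max_i|z_i|$. Each differentiation
between knots multiplies either norm by at most $CJ$. If $\varphi\in C^j[0,1]$
with $1\le j\le q$, some spline $v$ satisfies
\begin{equation}\label{approx}
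\|\varphi-v\|_\infty+J^{-1}\|\dot\varphi-\dot v\|_\infty
\le CJ^{-j}\|\varphi^{(j)}\|_\infty .
\end{equation}

\emph{Maximal inequality} \cite[Lemma 3.4.2]{VW}. Suppose that every $G$ in a
class of measurable functions has $\|G\|_2<\sigma$ and $|G|\le\Lambda$. Suppose
also that, for some $V\ge1$ and all $0<\epsilon<1$, the class is covered by at
most $(2/\epsilon)^V$ brackets of $L_2$ width $\epsilon\sigma$. Then
\begin{equation}\label{max}
\sqrt n\,E\sup_G|(\En-E)G|\le C\bigl(\sigma\sqrt V+\Lambda V/\sqrt n\bigr).
\end{equation}

Write $\Delta_\eta=\mu_\eta-\sum_lm_l(U_l)X_l$ and $\Delta^0=\Delta_{\eta^0}$.
Then $\Delta^0\in\cM$ and $|\Delta^0|\le CJ^{-r}$. Put
\[
T^h=(\En-E)\psi_h(\varepsilon)\xi-Ef\Delta^0\xi .
\]

\begin{lemma}\label{lem}
Assume \eqref{rates} and (R1)--(R5). Let $\delta_0\le t\le n^{-1/3}$ and
$y=\sqrt nJt^2$. For the given bandwidth, and also for $h=0$,
\[
\sqrt n\sup_{\eta\in\cB(t)}\bigl|S^h(\eta)-T^h+\Sigma(\eta-\eta^0)\bigr|
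=O_p(y+\sqrt y)+o_p(\sqrt k).
\]
\end{lemma}

\begin{proof}
Let $\eta\in\cB(t)$, and let $e=(e_\theta,e_\lambda)$ be a unit vector. Put
\[
\kappa=(J+\sqrt k)t,\qquad \sigma^2=(\sqrt J+\sqrt k)t+J^2t^2 .
\]
By \eqref{rates}, $\kappa^2\le C\sigma^2=o(n^{-1/6})$. For either $\cK$, the
coordinates of $Z$ that occur form a vector of length at most $C\sqrt k$.

\emph{Step 1: the mean.}
The spline bounds give $\|g_l-m_l\|_\infty\le C\sqrt Jt$,
$\|\dot g_l-\dot m_l\|_2\le CJt$ and
$\|\dot g_l\|_\infty\le C(1+J^{3/2}t)\le C\sqrt J$. Also
$|U_l(\theta)-U_l|\le C\sqrt kt$. With (R2), these yield
\begin{equation}\label{basic}
|\Delta_\eta|\le C(\sqrt J+\sqrt k)t,\qquad \|e^T\xi\|_2\le C,\qquad
\|e^T(\xi_\eta-\xi)\|_2\le C\kappa .
\end{equation}
To see the last bound in the $\theta$-block, replace successively $\dot g_l$ by
$\dot m_l$, $U_l(\theta)$ by $U_l$, and $\Gamma_l(\theta)$ by
$\Gamma_l(\theta^0)$. The costs are $CJt$, $C\sqrt kt$ and $Ct$. In the
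$\lambda$-block, let $v=B^Te_{\lambda l}$ and integrate the derivative of
$v(U_l(\cdot))$ along the segment from $\theta^0$ to $\theta$. By (R2), the cost
is $Ct\|\dot v\|_2\le CJt$.

Integrating the last bound of \eqref{basic} from $\eta^0$ to $\eta$ gives
\[
\|\Delta_\eta-\Delta^0-\xi^T(\eta-\eta^0)\|_2\le C\kappa t,
\qquad\text{hence}\qquad \|\Delta_\eta\|_2\le Ct .
\]
Let $F$ be the conditional distribution function of $\varepsilon$. For small $x$,
(R5) gives
\[
E\{\psi_h(\varepsilon-x)\mid X,Z\}=\tau-\int F(x+hu)K(u)\,du=-fx+O(x^2+h^\nu).
\]
Since $\|\Delta_\eta^2\|_2\le C\kappa t$, it follows that
\begin{equation}\label{mean}
e^TES^h(\eta)=-Ef\Delta^0e^T\xi-e^T\Sigma(\eta-\eta^0)+O(\kappa t+h^\nu).
\end{equation}
Here $\sqrt n(\kappa t+h^\nu)=y+o(\sqrt k)$. It remains to bound
$(\En-E)G_{\eta,e}$ uniformly, where
\[
G_{\eta,e}=\psi_h(\varepsilon-\Delta_\eta)\,e^T\xi_\eta-\psi_h(\varepsilon)\,e^T\xi .
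\]
We include in this class all measurable choices of values at the jumps. The
observations are almost surely distinct, so this covers all choices in $S^h$.

\emph{Step 2: brackets.}
Let $\cI$ be a closed interval near zero, possibly depending on $(X,Z)$. The
oscillation of $x\mapsto\psi_h(\varepsilon-x)$ on $\cI$ is at most
\begin{equation}\label{osc}
\omega(\cI)=\int I(\varepsilon-hu\in\cI)|K(u)|\,du,\qquad\text{and}\qquad
E\{\omega(\cI)^2\mid X,Z\}\le C\operatorname{length}(\cI).
\end{equation}
Every $\Delta_\eta$ lies in $\cI_0=[-C\sigma^2,C\sigma^2]$. Thus \eqref{basic} and
\eqref{osc} give $\|G_{\eta,e}\|_2\le C\sigma$. Also $|G_{\eta,e}|\le C\sqrt{Jk}$.

For $0<\epsilon<1$, partition the ranges of $(\lambda-\lambda^0)/t$ and
$e_\lambda$ into cubes of side $\epsilon^2/\sqrt J$, and those of $\theta$ and
$e_\theta$ into cubes of side $w=\epsilon^2n^{-4}$. Cubes of the first kind lie
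in a ball of radius $1+\sqrt d$ in $\mathbb R^{dJ}$, whose volume is at most
$(C/\sqrt J)^{dJ}$. Hence the number of cells is at most
\[
(C/\epsilon^2)^{2dJ}(C/w)^{2k}\le(2/\epsilon)^V,\qquad V=C(J+k\log n).
\]
Fix a point $(\eta',e')$ in a cell, and mark its quantities by primes. For
$(\eta,e)$ in the same cell, let $v_l=B^T(e_{\lambda l}-e'_{\lambda l})$. Then
\[
|g_l-g_l'|\le\epsilon^2t,\quad |\dot g_l-\dot g_l'|\le C\epsilon^2Jt,\quad
|v_l|\le\epsilon^2,\quad |\dot v_l|\le C\epsilon^2J,\quad
|U_l(\theta)-U_l'|\le Ckw .
\]
In particular, $\Delta_\eta$ lies in
$\cI_1=[\Delta_{\eta'}-C\epsilon^2t,\ \Delta_{\eta'}+C\epsilon^2t]$.

First replace $(\theta,e_\theta)$ by $(\theta',e'_\theta)$ in the factors
$e^T\xi_\eta$ and $e^T\xi$ of $G_{\eta,e}$. If no $U_l'$ is within $Ckw$ of a
knot, the spline bounds show that the change is at most $C(Jk)^{3/2}w$. The
remaining event has probability at most $CJkw$ by (R2), and on it the change is
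at most $C\sqrt{Jk}$. So the change is dominated on the cell by one function of
$L_2$ norm at most $Cn\sqrt w\le C\epsilon\sigma$.

After this replacement, with $\Psi=\psi_h(\varepsilon-\Delta_\eta)$, the
difference from $G_{\eta',e'}$ is exactly
\[
(\Psi-\Psi')e'^T\xi_{\eta'}
+\sum_lX_l\bigl\{\Psi\,(\dot g_l-\dot g_l')(U_l')\,Z^T\Gamma_l'e'_{\theta l}
+\Psi v_l(U_l')-\psi_h(\varepsilon)v_l(U_l)\bigr\}.
\]
Throughout the cell, its absolute value is at most
\[
\omega(\cI_1)|e'^T\xi_{\eta'}|
+C\epsilon^2\sum_l\bigl\{Jt\,|Z^T\Gamma_l'e'_{\theta l}|+J|U_l'-U_l|
+\omega(\cI_0)\bigr\}.
\]
By (R2), \eqref{basic} and \eqref{osc}, this function has $L_2$ norm at most
$C\epsilon\sqrt t+C\epsilon^2(Jt+\sigma)\le C\epsilon\sigma$. Each cell therefore
lies in one bracket of width $C\epsilon\sigma$.

\emph{Step 3: the fluctuation.}
By \eqref{max},
\[
\sqrt n\,E\sup_{\eta,e}|(\En-E)G_{\eta,e}|
\le C\bigl(\sigma\sqrt V+V\sqrt{Jk/n}\bigr).
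\]
The second term is $o(\sqrt k)$, because
$V\sqrt{J/n}\le Cn^{1/3+1/8-1/2}\log n\to0$. For the first, note that
$\sigma^2k\log n=o(k)$, and that $t\ge\sqrt{J/n}$ gives $J^{3/2}t\le y$. Hence
\[
\sigma^2J=J^{3/2}t+J^3t^2+\sqrt kJt\le y+y^2+o(k).
\]
Together with \eqref{mean}, this proves the lemma.
\end{proof}

\noindent\textbf{Proof of Proposition \ref{prop}.}
The upper bound on $\Sigma$ follows from \eqref{basic}. The entries of $D$ belong
to $\cM$, so (R4) gives $\|e^T\xi\|_2\ge c|e_\theta|$. It also gives
$c|e_\lambda|\le\|e_\lambda^TD\|_2\le\|e^T\xi\|_2+C|e_\theta|$. These imply the
lower bound.

The function $\psi_h-\psi_0$ is bounded and vanishes outside $[-h,h]$. So
$\zeta=T^h-T^0$ has mean zero and a covariance matrix of norm at most $Ch/n$. By
\eqref{adm},
\[
|\zeta_\theta+\hat A^T\zeta_\lambda|
\le O_p(\sqrt{kh/n})+|\hat A-A|\,O_p(\sqrt{Jh/n})=o_p(\sqrt{k/n}).
\]
Applying Lemma~\ref{lem} to $S^h$ and $S^0$, we find that
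$\Phi(\eta)-T^0+\Sigma(\eta-\eta^0)$ obeys the bound of the lemma. For
$t=n^{-1/3}$ we have $y=Jn^{-1/6}=o(\sqrt J)$. For $t=L\delta_k$ we have
\[
y\le C\bigl(J^2/\sqrt n+Jk/\sqrt n+\sqrt nJ^{1-2r}\bigr)=o(\sqrt k),
\]
by \eqref{rates} and $2r-1\ge r+1$. These are the orders required in (i) and (ii).

Now put $\lambda^*=\lambda^0+\Omega^{-1}T^0_\lambda$ and
$W^*=W-\Sigma_{\theta\lambda}\Omega^{-1}D$. By \eqref{basic},
$|T^0_\lambda|=O_p(\delta_0)$. Moreover,
\[
T^0-\Sigma(\eta-\eta^0)=
\begin{pmatrix}\En\psi_0(\varepsilon)W^*-Ef\Delta^0W^*\\0\end{pmatrix}
-\Sigma(\eta-\eta^*).
\]
The variable $W_j^*-\widetilde W_j$ is the residual of $\Pi W_j$ after projection
onto the span of $D$. Thus (R3) and \eqref{approx} give
\begin{equation}\label{proj}
\|W_j^*-\widetilde W_j\|_2\le C/J .
\end{equation}
Since $\widetilde W_j$ is orthogonal to $\Delta^0\in\cM$, we obtain
$|Ef\Delta^0W_j^*|\le CJ^{-r-1}=o(n^{-1/2})$. Taking second moments gives
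$|\En\psi_0(\varepsilon)W^*-N|=O_p(J^{-1}\sqrt{k/n})$ and $|N|=O_p(\sqrt{k/n})$.
This proves \eqref{exp}. \hfill$\square$

\medskip\noindent\textbf{Proof of Theorem \ref{t1}.}
For $j\notin\cA$ we have $\theta_jb_j\ge0$. For $j\in\cA$, either $b_j=0$ or
$|\theta_j|<a\alpha$, and in the latter case
$|b_j|\le\alpha=o(1)|\theta_j-\theta_j^0|$. Hence
$(\theta-\theta^0)^Tb\ge-o(1)|\theta-\theta^0|^2$. By \eqref{exp}, for either
$\cK$ and all $\eta\in\cB(n^{-1/3})$,
\begin{equation}\label{key}
(\eta-\eta^*)^T\{\Phi(\eta)-(b,0)\}
\le|\eta-\eta^*|\,\bigl\{|N|+|R(\eta)|-c|\eta-\eta^*|\bigr\}.
\end{equation}

Take $\cK$ to be the full set, and let $\mathcal C$ be the closed ball of radius
$L\sqrt{k/n}$ about $\eta^*$. By Proposition~\ref{prop}(ii), the right side of
\eqref{key} is negative on the whole boundary of $\mathcal C$, with probability
as close to one as we wish when $L$ and then $n$ are large.

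The set $\mathcal V(\eta)$ of permitted values of $\Phi(\eta)-(b,0)$ is an affine
image of a product of closed intervals, so it is convex. It has a closed graph,
and for $\eta\in\mathcal C$ it stays in some closed ball $\mathcal D$. Kakutani's
theorem \cite{Ka} states that a self-correspondence of a compact convex set with
closed graph and nonempty convex values has a fixed point. Apply it on
$\mathcal C\times\mathcal D$ to
\[
(\eta,v)\mapsto\{\text{the point of $\mathcal C$ nearest to }\eta+v\}\times
\mathcal V(\eta).
\]
At a fixed point, either $v=0$, or $\eta$ is on the boundary and $v$ is a
positive multiple of $\eta-\eta^*$. The second case contradicts \eqref{key}. So
\eqref{pen} has a solution in $\mathcal C$, and a solution nearest to $\eta^*$
has the stated rate. \hfill$\square$

\medskip\noindent\textbf{Proof of Theorem \ref{t2}.}
All assertions below hold with probability tending to one. Take $\cK$ to be the
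full set. Uniformly on the sphere $|\lambda-\lambda^*|=n^{-1/3}/2$,
Proposition~\ref{prop}(i) gives
\[
S^0_\lambda(\bar\theta,\lambda)=-\Omega(\lambda-\lambda^*)+o_p(n^{-1/3}).
\]
The check loss is convex in $\lambda$ with subgradient $-S^0_\lambda$, so it
increases strictly in the outward direction on this sphere. Its minimizer
$\bar\lambda$ therefore lies inside, and $\bar\eta\in\cB(n^{-1/3})$.

By \eqref{key}, $c|\bar\eta-\eta^*|\le|N|+|R(\bar\eta)|$. Part (i) of
Proposition~\ref{prop} now gives $|\bar\eta-\eta^0|=O_p(\delta_k)$, and part (ii)
improves this to
\begin{equation}\label{loc}
|R(\bar\eta)|=o_p(\sqrt{k/n}),\qquad |\bar\eta-\eta^*|=O_p(\sqrt{k/n}).
\end{equation}
By \eqref{exp}, both $|b|=|\Phi(\bar\eta)|$ and $|\bar\theta-\theta^0|$ are
$O_p(\sqrt{p/n})=o_p(\alpha)$. A nonzero $\bar\theta_j$ with $j\notin\cA$ would
then have $|b_j|=\alpha$, which is impossible. This proves (i). For $j\in\cA$ we
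have $|\bar\theta_j|>a\alpha$, so $b_j=0$.

By (i), the argument for \eqref{loc} also applies with $\cK=\cA$. Then $k$ is
fixed and $\Phi(\bar\eta)=0$, so \eqref{exp} becomes
\[
\Sigma(\bar\eta-\eta^*)=(N,0)+o_p(n^{-1/2}).
\]
The $\theta$-block of $\Sigma^{-1}$ is the inverse of the Schur complement
$EfW^*W^{*T}$, and this complement tends to $\mathbb H^{(1)}$ by \eqref{proj}.
Therefore
\[
\sqrt n(\bar\theta_\cA-\theta_\cA^0)
=(\mathbb H^{(1)})^{-1}\sqrt n\,\En\psi_0(\varepsilon)\widetilde W_\cA+o_p(1).
\]
The summands are centered, are uniformly bounded by (R1) and (R3), and have
covariance tending to $\tau(1-\tau)\mathbb M^{(1)}$. The Lindeberg central limit
theorem gives (ii). \hfill$\square$

\begin{thebibliography}{99}
\bibitem{AS} \textsc{Andresen, A.} and \textsc{Spokoiny, V.} (2014). Critical
dimension in profile semiparametric estimation. \textit{Electronic Journal of
Statistics} \textbf{8} 3077--3125.
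\bibitem{DN} \textsc{Donald, S. G.} and \textsc{Newey, W. K.} (1994). Series
estimation of semilinear models. \textit{Journal of Multivariate Analysis}
\textbf{50} 30--40.
\bibitem{FL} \textsc{Fan, J.} and \textsc{Li, R.} (2001). Variable selection via
nonconcave penalized likelihood and its oracle properties. \textit{Journal of the
American Statistical Association} \textbf{96} 1348--1360.
\bibitem{FP} \textsc{Fan, J.} and \textsc{Peng, H.} (2004). Nonconcave penalized
likelihood with a diverging number of parameters. \textit{The Annals of
Statistics} \textbf{32} 928--961.
\bibitem{HS} \textsc{He, X.} and \textsc{Shao, Q.-M.} (2000). On parameters of
increasing dimensions. \textit{Journal of Multivariate Analysis} \textbf{73}
120--135.
\bibitem{Ho} \textsc{Horowitz, J. L.} (1998). Bootstrap methods for median
regression models. \textit{Econometrica} \textbf{66} 1327--1351.
\bibitem{Ka} \textsc{Kakutani, S.} (1941). A generalization of Brouwer's fixed
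point theorem. \textit{Duke Mathematical Journal} \textbf{8} 457--459.
\bibitem{LL} \textsc{Li, J.} and \textsc{Lv, J.} (2018). High-dimensional varying
index coefficient quantile regression model. arXiv:1809.00826. Journal version:
Lv, J. and Li, J. (2022), \textit{Statistica Sinica} \textbf{32} 673--694.
\bibitem{MH} \textsc{Ma, S.} and \textsc{He, X.} (2016). Inference for
single-index quantile regression models with profile optimization. \textit{The
Annals of Statistics} \textbf{44} 1234--1268.
\bibitem{MS} \textsc{Ma, S.} and \textsc{Song, P. X.-K.} (2015). Varying index
coefficient models. \textit{Journal of the American Statistical Association}
\textbf{110} 341--356.
\bibitem{Sc} \textsc{Schumaker, L. L.} (2007). \textit{Spline Functions: Basic
Theory}, 3rd ed. Cambridge University Press.
\bibitem{SW} \textsc{Shen, X.} and \textsc{Wong, W. H.} (1994). Convergence rate
of sieve estimates. \textit{The Annals of Statistics} \textbf{22} 580--615.
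\bibitem{VW} \textsc{van der Vaart, A. W.} and \textsc{Wellner, J. A.} (1996).
\textit{Weak Convergence and Empirical Processes}. Springer, New York.
\bibitem{ZLY} \textsc{Zhang, Y.}, \textsc{Lian, H.} and \textsc{Yu, Y.} (2020).
Ultra-high dimensional single-index quantile regression. \textit{Journal of
Machine Learning Research} \textbf{21}(224) 1--25.
\bibitem{ZLL} \textsc{Zhao, W.}, \textsc{Lian, H.} and \textsc{Liang, H.} (2017).
Quantile regression for the single-index coefficient model. \textit{Bernoulli}
\textbf{23} 1997--2027.
\end{thebibliography}
\end{document}
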